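# When Matrices Need Variance Reduction: An Exponential Separation Between MARS-M and Constant-Momentum Muon on Noisy Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

MARS-M adds a same-sample gradient correction to Muon. We show that this correction can reduce the number of steps exponentially. Our setting is stochastic least squares with condition number $\kappa$, fresh minibatches, exact polar factors and no clipping.

The main result is an information-theoretic lower bound on square Gaussian instances of dimension at most $\kappa$. With a sample size of the statistically optimal order, Muon and Moonlight with any fixed momentum need $\Omega(\kappa/\log^3\kappa)$ steps. So does the one-gradient approximation of MARS-M with any fixed correction scale $\gamma\in(0,1]$. Up to logarithms, this is no better than minibatch SGD. The bound holds for all predetermined learning-rate, batch-size and weight-decay schedules, and for every estimator computed from the orthogonalized updates. Tuning a constant momentum to $\kappa$ still leaves $\tilde\Omega(\kappa^{1/3})$ steps.

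In contrast, exact MARS-M with any $\gamma\in(0,1]$ and predetermined cyclic schedules solves the same instances in $O(\log^3\kappa)$ steps. A polylogarithmic bound holds for general least-squares problems with at least as many outputs as inputs, under moment assumptions and at an additive polynomial cost in samples.

## 1 Introduction

Optimizers that treat a layer as a matrix, such as Shampoo (Gupta et al., 2018), Muon (Jordan et al., 2024) and Moonlight (J. Liu et al., 2025), are now used to train large networks. Muon moves along the orthogonal polar factor of its momentum. A common explanation of its success is that this equalizes the scales of the update and so overcomes ill-conditioning. With exact gradients, the explanation has been confirmed on some structured problems (Ma et al., 2026).

Variance reduction addresses a different obstacle, the noise in the gradients. STORM (Cutkosky and Orabona, 2019) corrects the momentum by evaluating one sample at two consecutive iterates, and MARS (Yuan et al., 2025) scales this correction by a factor $\gamma$. Liu, Yuan and Gu (2025) combined MARS with Moonlight to obtain MARS-M, and gave a $\tilde O(T^{-1/3})$ stationarity rate for it.

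MARS has that rate without orthogonalization, so the rate does not show that the two ingredients help each other. Nor does it cover the cheaper approximate version of MARS-M, which reuses the previous stochastic gradient and was used in their language-model experiments. This leaves a basic question open:

> *Does orthogonalization still overcome ill-conditioning when gradients are noisy, or does it need variance reduction to do so?*

We study this question for least squares, with exact polar factors and no clipping. Reaching excess risk $\epsilon$ takes on the order of $\sigma_*^2/\epsilon$ samples, where $\sigma_*^2$ measures the noise at the optimum. We ask how many sequential steps a method needs within this sample budget. Our contributions are as follows.

- We prove that orthogonalizing noisy gradients destroys information. On square Gaussian instances, Muon, Moonlight and approximate MARS-M with fixed $\beta$ and $\gamma$ need $\Omega(\kappa/\log^3\kappa)$ steps, however their orthogonalized updates are used. Tuning these two constants to $\kappa$ still leaves $\tilde\Omega(\kappa^{1/3})$ steps (Theorem 4.4 and Corollary 4.6).
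- We prove that exact MARS-M, with cyclic learning-rate and momentum schedules, needs only $O(\log^3\kappa)$ steps on those instances. A polylogarithmic guarantee holds for every $\gamma\in(0,1]$ and for random designs on square or tall layers, with an additive polynomial term in the sample size (Theorem 4.5).
- We determine what the correction is worth. In the Gaussian model with a sufficiently large polylogarithmic step budget, the best fixed-momentum Muon needs $\tilde\Theta(\kappa)$ times the optimal number of samples in the worst case (Theorem 4.4 and Proposition 4.7).

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and set $|M|=(M^\top M)^{1/2}$. The positive part of a symmetric matrix $W$ is $W_+=(W+|W|)/2$. For $M\in\mathbb R^{m\times n}$ with $m\ge n$, $\operatorname{polar}(M)$ is any $O$ with $O^\top O=I$ and $M=O|M|$. It is unique when $M$ has full rank. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors.

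## 2 Related Work

**Preconditioned gradient methods.** Li and Hong (2025) and Shen et al. (2025) gave nonconvex rates for Muon. Zhang and Lin (2026) and Hübler et al. (2026) proved dimension-dependent lower bounds for nuclear-norm stationarity. Those bounds apply to general first-order methods, so they do not isolate a cost of orthogonalization.

Ma et al. (2026) proved condition-number-free convergence with exact gradients and geometrically decaying steps, on two problems whose dynamics reduce to scalar recursions. Gonon et al. (2026) and Shulgin et al. (2026) examined Muon on quadratics. The recursion $P\mapsto|P-\eta\Sigma|$ used in our upper bound appears, for exact gradients, in Y. Chen et al. (2026). Paquette et al. (2026), X. Chen et al. (2026) and Xie (2026) analyzed the dynamics of Muon under gradient noise.

The closest lower bound we know is that of Du and Su (2026). They obtain a condition-number-dependent iteration bound for Muon with population gradients, in softmax regression with sufficiently large input dimension. There the iterates must build up powers of the covariance over time. Our obstruction arises on square layers, is caused by noise, and applies to every function of the updates.

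**Variance reduction methods.** The MARS correction descends from SVRG (Johnson and Zhang, 2013), SARAH (Nguyen et al., 2017) and STORM. Sfyraki and Wang (2025) also analyzed a variance-reduced Muon, and Chayti and Jaggi (2026) studied scaled corrections. For streaming least squares, Frostig et al. (2015) matched the empirical risk minimizer by using variance reduction with growing batches. Jain et al. (2018) showed that tail-averaged minibatch SGD reaches the optimal order of error in a number of steps nearly linear in a condition number. Our schedule takes its stages from SARAH and its growing batches from Frostig et al.

## 3 Preliminaries

A sample is a pair $\xi=(A,Y)\in\mathbb R^{n\times k}\times\mathbb R^{m\times k}$ with $m\ge n$. Ordinary multi-output regression is the case $k=1$. We minimize
$$F(X)=\mathbb E f(X,\xi),\qquad f(X,\xi)=\tfrac12\|XA-Y\|_F^2,\qquad X\in\mathbb R^{m\times n}.$$
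Let $\Sigma=\mathbb E[AA^\top]\succ0$ and let $X_*$ be the minimizer, which we call the target. The excess risk is $\mathcal E(X)=\frac12\|(X-X_*)\Sigma^{1/2}\|_F^2$.

Step $t$ draws a fresh minibatch $\xi_t$ of $b_t$ independent samples. A run of $T\ge1$ steps uses $N=\sum_t b_t$ samples. With $\hat\Sigma_t$ the minibatch average of $AA^\top$, the averaged gradient is
$$\nabla f(X,\xi_t)=(X-X_*)\hat\Sigma_t+\nabla f(X_*,\xi_t).\tag{1}$$

The lower bound uses the following **Gaussian model**. Let $m=k=n$ and
$$\Sigma=\operatorname{diag}(1,\dots,1,1/\kappa),\qquad A=\Sigma^{1/2},\qquad Y=X_*A+\sigma Z,$$
where $Z$ has independent standard normal entries. Then
$$\nabla f(X,\xi_t)=(X-X_*)\Sigma-s_tZ_t\Sigma^{1/2},\qquad s_t=\sigma/\sqrt{b_t},\tag{2}$$
with independent standard Gaussian matrices $Z_t$. This is a noisy quadratic model in the sense of G. Zhang et al. (2019). It has bounded variance and $1$-smooth sample losses, so it meets both assumptions of Liu, Yuan and Gu (2025).

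Estimating $X_*$ in this model is a Gaussian mean problem. Its minimax expected excess risk is $\sigma_*^2/(2N)$, where $\sigma_*^2=n^2\sigma^2$.

### 3.1 Muon

Write $G_t=\nabla f(X_t,\xi_t)$. Starting from $U_0=0$, Muon computes
$$U_t=\beta U_{t-1}+(1-\beta)G_t,\qquad O_t=\operatorname{polar}(U_t),\qquad X_{t+1}=X_t-\eta_tO_t.$$
Moonlight orthogonalizes $\beta U_t+(1-\beta)G_t$ instead and adds weight decay. We absorb its dimension-dependent scale factor into $\eta_t$.

### 3.2 MARS

Starting from $M_0=0$ and $X_0=X_1$, the MARS momentum with scale $\gamma$ is
$$M_t=\beta_tM_{t-1}+(1-\beta_t)\nabla f(X_t,\xi_t)+\gamma\beta_t\big(\nabla f(X_t,\xi_t)-\nabla f(X_{t-1},\xi_t)\big).\tag{3}$$
Exact MARS-M sets $O_t=\operatorname{polar}(M_t)$ and $X_{t+1}=X_t-\eta_tO_t$. It evaluates each sample twice. As in the convergence proof of Liu, Yuan and Gu, we use the exact polar factor in place of Newton–Schulz, omit clipping, and let $\beta_t\in[0,1]$ vary with time.

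## 4 Method

We first specify a schedule for exact MARS-M, then define the methods it is compared with, and finally state the guarantees.

### 4.1 MARS-M with a Cyclic Schedule

The schedule depends on an accuracy $\epsilon$, a failure probability $\delta$, a bound $\Delta>\epsilon$ on $\mathcal E(X_1)$, and the constants $\mu,L,\sigma_*,\nu$ of Section 4.3. With $\kappa=L/\mu$, set
$$K=\lceil\log_2(2\kappa\sqrt n)\rceil,\qquad a=\frac1{4(K+1)},\qquad J=\lceil a^{-1}\log(32\sqrt\kappa)\rceil,\qquad S=\lceil\log_4(\Delta/\epsilon)\rceil,$$
$$T=SJ(K+2),\qquad \lambda=\frac a{64\sqrt\kappa},\qquad b=1+\Big\lceil\frac{2T\nu^2}{\delta\lambda^2}\Big\rceil.$$
A *cycle of height $h$* consists of $K+2$ steps with learning rates $h,h/2,\dots,h/2^K,h/2^K$. These rates sum to $2h$.

> **Algorithm 1.** Run exact MARS-M in stages $i=1,\dots,S$.
> 1. Let $r_i=2^{1-i}\sqrt{2\Delta}$ and $\rho_i=2\sqrt L\,r_i$.
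> 2. Stage $i$ consists of $J$ cycles, of heights $(1-a)^j\rho_i/\mu$ for $j=0,\dots,J-1$.
> 3. Its first step uses $\beta_t=1-\gamma$ and $b_t=b+\lceil2^{7+i-S}\sigma_*^2/(\delta\epsilon)\rceil$.
> 4. Its other steps use $\beta_t=1$ and $b_t=b$.

The labels cancel in the correction term of (3). Label noise therefore enters the momentum only once per stage, while the correction keeps the momentum up to date at every step.

### 4.2 Approximated MARS-M

The approximate version replaces $\nabla f(X_{t-1},\xi_t)$ in (3) by $G_{t-1}$. Our lower bound covers it as part of a larger class.

**Definition 4.1.** A *filtered polar method* has deterministic parameters $\gamma,\beta_t\in[0,1]$ and $b_t\ge1$ with $\alpha_t:=1-\beta_t+\gamma\beta_t>0$. Starting from $M_0=G_0=0$, it computes
$$M_t=\beta_tM_{t-1}+(1-\beta_t)G_t+\gamma\beta_t(G_t-G_{t-1})+B_t,\qquad O_t=\operatorname{polar}(M_t).\tag{4}$$
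The query $X_t$ and the offset $B_t$ are arbitrary measurable functions of $O_1,\dots,O_{t-1}$. The output $\hat X$ is an arbitrary measurable function of $O_1,\dots,O_T$. The *memory* of the method is
$$\chi=\frac{w_T}{\min_t\alpha_t},\qquad\text{where}\quad w_t=\gamma+(1-\gamma)\Big(1-\prod_{s\le t}\beta_s\Big).$$

Here $\alpha_t$ is the weight of the newest gradient in $M_t$, and $w_t\le1$ is the total weight of all gradients. The class allows any learning-rate and weight-decay schedules, iterate averaging, extrapolation, and any transformation of $O_t$ after orthogonalization. Its main members, all with $B_t=0$, are the following.

| Method | Parameters | Memory |
|---|---|---|
| Muon | $\gamma=0,\ \beta_t=\beta$ | $\chi\le1/(1-\beta)$ |
| Moonlight | $\gamma=1-\beta,\ \beta_t=\beta$ | $\chi\le1/(1-\beta)$ |
| Approximate MARS-M | $\gamma>0$, any schedule $\beta_t$ | $\chi\le1/\gamma$ |

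Whenever $\beta_t$ is constant we also have $\chi\le T$, because $1-\beta^T\le T(1-\beta)$.

### 4.3 Convergence Analysis

**Assumption 4.2 (Conditioning).** $\mu I\preceq\Sigma\preceq LI$ with $\mu>0$.

**Assumption 4.3 (Bounded variance).** For a single sample,
$$\mathbb E\|\nabla f(X_*,\xi)\Sigma^{-1/2}\|_F^2\le\sigma_*^2,\qquad\mathbb E\|AA^\top-\Sigma\|_F^2\le\nu^2\mu^2.$$

The Gaussian model satisfies both assumptions with $L=1$, $\mu=1/\kappa$, $\sigma_*^2=n^2\sigma^2$ and $\nu=0$. Our main theorem shows that filtered polar methods are slow on it, even when they know $\Sigma$.

**Theorem 4.4 (Lower bound).** There is an absolute constant $c_0\in(0,1)$ with the following property. Consider the Gaussian model with $n\ge4$, $\kappa\ge1$ and $\sigma>0$, and let $\Delta>0$. Suppose a filtered polar method has
$$T\le\frac n{\log_2n}\qquad\text{and}\qquad N\le\frac{\kappa}{144\,\chi^2\,n\log_2^2n}\cdot\frac{\sigma_*^2}\Delta.$$
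Then there is a target with $\mathcal E(0)\le\Delta$ for which $\mathbb P\big(\mathcal E(\hat X)>c_0\Delta\big)>1/2$.

The proof is in Appendix A. To see the mechanism, let $o_i$ and $m_i$ be the columns of $O_t$ and $M_t$. Knowing $O_t$ tells us that $O_t^\top M_t$ is symmetric and positive definite. Symmetry gives the equations $\langle o_i,m_n\rangle=\langle o_n,m_i\rangle$. The weak column $m_n$ is therefore observed only together with the other columns, whose noise variance is $\kappa$ times larger. The proof shows that positive definiteness adds only $O(\log n)$ bits per step, which is too little to locate a vector in $\mathbb R^n$.

**Theorem 4.5 (Upper bound).** Let $m\ge n$, $\gamma\in(0,1]$, $\delta\in(0,1)$, $0<\epsilon<\Delta$ and $\mathcal E(X_1)\le\Delta$. Under Assumptions 4.2 and 4.3, Algorithm 1 satisfies $\mathcal E(X_{T+1})\le\epsilon$ with probability at least $1-\delta$. It uses
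$$T=O\Big(\log^3(2n\kappa)\log\frac{2\Delta}\epsilon\Big),\qquad N\le\frac{256\,\sigma_*^2}{\delta\epsilon}+O\Big(T+\frac{\kappa\nu^2K^2T^2}\delta\Big).$$

The proof is in Appendix B. The second term in $N$ depends on $\epsilon$ only through logarithms. Together, the two theorems give the separation.

**Corollary 4.6.** Let $\kappa\ge4$, $\sigma,\epsilon>0$ and $\Lambda,\bar\chi\ge1$. Say that a method *succeeds* in the Gaussian model if, for every target with $\mathcal E(0)\le\epsilon/c_0$, it reaches excess risk at most $\epsilon$ with probability at least $1/2$. There is an absolute constant $c_1>0$ such that:

(a) For every $n\le\kappa$ and $\gamma\in(0,1]$, Algorithm 1 succeeds with $T=O(\log^3\kappa)$ and $N=O(\sigma_*^2/\epsilon+T)$.

(b) For some $n\le\kappa$, every successful filtered polar method with $\chi\le\bar\chi$ and $N\le\Lambda\sigma_*^2/\epsilon$ has
$$T\ge\frac{c_1\,\kappa}{\Lambda\bar\chi^2\log^3\kappa}.$$

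(c) For some $n\le\kappa$, every successful filtered polar method with constant $\beta_t$ and $N\le\Lambda\sigma_*^2/\epsilon$ has $T\ge c_1(\kappa/\Lambda)^{1/3}/\log\kappa$.

Part (b) covers approximate MARS-M under every momentum schedule, including that of Algorithm 1. For any fixed $\gamma\in(0,1]$, replacing $\xi_{t-1}$ by $\xi_t$ in the correction thus lowers the number of steps from nearly linear in $\kappa$ to polylogarithmic.

Part (b) also explains why Algorithm 1 takes $\beta_t=1$. In the Gaussian model, the exact correction equals $\gamma\beta_t(X_t-X_{t-1})\Sigma$, which is an admissible offset $B_t$. If all $\beta_t<1$, exact MARS-M is therefore a filtered polar method with $\alpha_t=1-\beta_t$. To match part (a), it must use $1-\beta_t=\tilde O(\kappa^{-1/2})$ at some step.

Orthogonalization is needed as well, for a classical reason. Suppose $O_t$ is replaced by $M_t$ and the schedules are fixed in advance. Then $\mathbb E[X_{T+1}-X_*]=(X_1-X_*)p(\Sigma)$ for a polynomial $p$ of degree at most $T$ with $p(0)=1$. Chebyshev's extremal theorem gives $\max_{[1/\kappa,1]}|p|\ge\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^T$. Halving the expected excess risk therefore takes $\Omega(\sqrt\kappa)$ steps in the worst case over $\Sigma$.

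Finally, part (b) shows that a method with bounded memory and polylogarithmically many steps needs $\Lambda=\tilde\Omega(\kappa)$. This factor is sharp up to logarithms.

**Proposition 4.7.** In the setting of Theorem 4.5, suppose $\nu=0$. Muon with $\beta=0$ and a predetermined schedule satisfies $\mathcal E(X_{T+1})\le\epsilon$ with probability at least $1-\delta$, using
$$T=O\Big(K^2\log\frac{2\kappa\Delta}\epsilon\Big),\qquad N=O\Big(T+\kappa K^4T^2\frac{\sigma_*^2}{\delta\epsilon}\Big).$$

Corollary 4.6 and Proposition 4.7 are proved in Appendix C.

## 5 Conclusion

On noisy least squares, orthogonalization and variance reduction together achieve what constant-momentum Muon and unorthogonalized MARS cannot. At the optimal sample size, fixed-momentum Muon needs a number of steps nearly linear in $\kappa$ in the worst case. The exact MARS correction reduces this to a polylogarithm, and its one-gradient approximation at a fixed scale does not.

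The results have limits. The lower bound concerns square layers and a worst-case spectrum, and its constants are not optimized. For Muon with time-varying momentum, it weakens as the memory $\chi$ grows. We do not treat clipping, truncated Newton–Schulz iterations or non-quadratic losses.

## A Proof of Theorem 4.4

We move the target and the noise together so that every $O_t$ stays fixed, and we bound the resulting change in likelihood. This is a finite-shift analogue of the van Trees method (Gill and Levit, 1995).

Let $e$ be the last standard basis vector of $\mathbb R^n$, and let $\phi_s$ be the density of $\mathcal N(0,s^2I_n)$. Let $\mathcal P_0$ be the set of positive definite matrices, and $\mathcal P_1$ the set of symmetric matrices with at most one negative eigenvalue.

For symmetric $P$, define the self-adjoint operator $\mathcal L_P(\Omega)=P\Omega+\Omega P$ on antisymmetric matrices. Suppose $P$ has eigenvalues $p_1\le\dots\le p_n$ and orthonormal eigenvectors $q_i$. Then the matrices $\Omega_{ij}=(q_iq_j^\top-q_jq_i^\top)/\sqrt2$, $i<j$, form an orthonormal eigenbasis of $\mathcal L_P$ with eigenvalues $p_i+p_j$. Hence
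$$D(P):=\det\mathcal L_P=\prod_{i<j}(p_i+p_j).$$

For $v\in\mathbb R^n$, let $H(v)=ve^\top+ev^\top-(e^\top v)ee^\top$. This matrix is symmetric and linear in $v$, and it satisfies
$$H(v)e=v,\qquad H(v)(I-ee^\top)=ev^\top(I-ee^\top),\qquad \mathcal P_0+H(v)\subset\mathcal P_1.\tag{5}$$
The inclusion holds because the quadratic form of $H(v)$ vanishes on the hyperplane $e^\perp$.

The first lemma rests on the classical Jacobian of the polar decomposition (see Edelman and Rao, 2005).

**Lemma A.1.** The Haar measure $dO$ on the orthogonal group can be normalized so that, for every measurable $g\ge0$ on $\mathbb R^{n\times n}$,
$$\iint_{P\in\mathcal P_0}g(OP)|D(P)|\,dP\,dO=\int g,\qquad\iint_{P\in\mathcal P_1}g(OP)|D(P)|\,dP\,dO=(n+1)\int g.$$

*Proof.* The differential of $(O,P)\mapsto OP$ sends $(O\Omega,\dot P)$ to $O(\Omega P+\dot P)$. The antisymmetric part of $\Omega P+\dot P$ is $\frac12\mathcal L_P(\Omega)$, and its symmetric part is $\dot P$ plus a linear function of $\Omega$. The absolute Jacobian is therefore a constant multiple of $|D(P)|$.

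Almost every $M$ has distinct nonzero singular values. Its factorizations $M=OP$ then correspond to the $2^n$ symmetric square roots of $M^\top M$. One of these roots lies in $\mathcal P_0$, and $n+1$ lie in $\mathcal P_1$. The area formula gives both identities. ∎

**Lemma A.2.** Let $P\in\mathcal P_0$ and $\omega\ge0$. Let $\theta$ be uniform on $[-1,1]$, and let $\zeta\sim\mathcal N(0,I_n)$ be independent of $\theta$. Then
$$\mathbb E\log\frac{D(P)}{|D(P+\theta H(\omega\zeta))|}\le2+72\,\omega^2\Big(\sum_{j\ge3}\frac1{p_j}\Big)^2.$$

*Proof.* We first show that for every real $y$,
$$\mathbb E\log|1+\theta y|\ge-\min\{y^2,1\}.\tag{6}$$
If $|y|\le1$, the left side equals $-\sum_{k\ge1}y^{2k}/(2k(2k+1))\ge-y^2$. If $|y|>1$, it equals $\log|y|+\mathbb E\log|\theta+1/y|$. This is at least $\mathbb E\log|\theta|=-1$, because the average of $\log|\cdot|$ over an interval of length $2$ is smallest when the interval is centered at $0$.

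Put $H=H(\omega\zeta)$ and $\mathcal B=\mathcal L_P^{-1/2}\mathcal L_H\mathcal L_P^{-1/2}$, and let $y_l$ be the eigenvalues of $\mathcal B$. Then $D(P+\theta H)/D(P)=\prod_l(1+\theta y_l)$. By (6), it suffices to bound $\mathbb E\sum_l\min\{y_l^2,1\}$.

Write $\mathcal B$ in the basis $\Omega_{ij}$, and delete the row and column indexed by $\{1,2\}$ to obtain $\mathcal B'$. Discard the largest and smallest eigenvalues of $\mathcal B$. By Cauchy interlacing, the remaining nonzero ones can be matched to distinct eigenvalues of $\mathcal B'$ of the same sign and no smaller magnitude. Thus
$$\sum_l\min\{y_l^2,1\}\le2+\|\mathcal B'\|_F^2.$$

Let $H_{ik}$ and $e_i$ denote coordinates in the basis $(q_i)$. The diagonal entry of $\mathcal L_H$ at $\{i,j\}$ is $H_{ii}+H_{jj}$. Its entry between $\{i,j\}$ and $\{k,j\}$, for $i\ne k$, is $\pm H_{ik}$. Entries between disjoint pairs vanish. Consequently,
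$$\|\mathcal B'\|_F^2\le2\sum_{i,j,k}\frac{H_{ik}^2}{(p_i+p_j)(p_k+p_j)},$$
where $\{i,j\}$ and $\{k,j\}$ range over two-element sets other than $\{1,2\}$, and $i=k$ is allowed.

Let $\tilde p_j=p_{\max\{j,3\}}$. For such indices, $p_i+p_j\ge\tilde p_j$ and $p_k+p_j\ge\tilde p_k$. Also $H=\bar ve^\top+e\bar v^\top$, where $\bar v=\omega(I-\frac12ee^\top)\zeta$ has covariance at most $\omega^2I$. Hence $\mathbb EH_{ik}^2\le2\omega^2(e_i^2+e_k^2)$. Using the symmetry between $i$ and $k$, and $\sum_ie_i^2=1$, we obtain
$$\mathbb E\|\mathcal B'\|_F^2\le8\omega^2\Big(\sum_j\frac1{\tilde p_j}\Big)^2\le72\,\omega^2\Big(\sum_{j\ge3}\frac1{p_j}\Big)^2.$$
This proves the lemma. ∎

**Lemma A.3.** Let $M$ be a random $n\times n$ matrix. Suppose its first $n-1$ columns are independent Gaussian vectors with arbitrary means and covariance $s^2I$. Then its singular values $p_1\le\dots\le p_n$ satisfy
$$\mathbb E\Big(\sum_{j\ge3}\frac1{p_j}\Big)^2\le\frac{2n\log_2^2n}{s^2}.$$

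*Proof.* Fix $2\le l<n$ and let $C$ consist of the first $n-l$ columns. Let $d_i$ be the distance from column $i$ of $C$ to the span of its other columns. The negative second moment identity (Tao and Vu, 2010) states that $\operatorname{tr}(C^\top C)^{-1}=\sum_id_i^{-2}$.

Given the other columns, $d_i^2/s^2$ is a noncentral chi-square variable with $l+1$ degrees of freedom. It stochastically dominates the central one, so $\mathbb Ed_i^{-2}\le1/(s^2(l-1))$. By interlacing, the $i$-th smallest eigenvalue of $C^\top C$ is at most $p_{i+l}^2$. Cauchy–Schwarz now gives
$$\mathbb E\Big(\sum_{l<j\le\min\{2l,n\}}\frac1{p_j}\Big)^2\le l\,\mathbb E\sum_{j>l}\frac1{p_j^2}\le\frac{ln}{s^2(l-1)}\le\frac{2n}{s^2}.$$
Apply Minkowski's inequality to the at most $\log_2n$ blocks $l=2,4,8,\dots$. ∎

**Lemma A.4.** With $B_t=0$, recursion (4) is an invertible linear map from $(G_t)_{t\le T}$ to $(M_t)_{t\le T}$ with scalar coefficients. It sends a constant input $G$ to $M_t=w_tG$. For every input,
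$$\|G_t\|_F\le\frac2{\alpha_t}\max_{s\le t}\|M_s\|_F.$$

*Proof.* Let $U_0=0$ and $U_t=\beta_tU_{t-1}+(1-\beta_t)G_t$. Induction gives the two-buffer form noted by Liu, Yuan and Gu:
$$M_t=\gamma G_t+(1-\gamma)U_t=\alpha_tG_t+(1-\gamma)\beta_tU_{t-1}.$$
This proves the first two claims. Eliminating $G_t$ gives $\alpha_tU_t=\gamma\beta_tU_{t-1}+(1-\beta_t)M_t$, so $U_t$ is a convex combination of $U_{t-1}$ and $M_t$. Hence $\|U_t\|_F\le\max_{s\le t}\|M_s\|_F$. The bound follows from $\alpha_tG_t=M_t-(1-\gamma)\beta_tU_{t-1}$. ∎

We can now prove the theorem.

**Proof of Theorem 4.4.** Draw $X_*=xe^\top$ with $x\sim\mathcal N(0,\tau^2I)$ and $\tau^2=\kappa\Delta/n$. Since $\sum_ts_t^{-2}=N/\sigma^2$, the assumption on $N$ reads
$$\frac{\chi^2\tau^2}{\kappa^2}\sum_{t=1}^T\frac1{s_t^2}\le\frac1{144\log_2^2n}.\tag{7}$$

*Step 1: the joint density.* Take any $x$, any orthogonal matrices $\mathbf O=(O_t)$ and any symmetric matrices $\mathbf P=(P_t)$. Set $M_t=O_tP_t$, and compute $X_t$ and $B_t$ from $\mathbf O$. Solve (4) for $G_t$, and then solve (2) for $Z_t$:
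$$s_tZ_t\Sigma^{1/2}=X_t\Sigma-xe^\top/\kappa-G_t.\tag{8}$$
For fixed $\mathbf O$, each $Z_t$ is an affine function of $(x,\mathbf P)$.

Given $x$ and the variables before time $t$, the matrix $M_t$ equals a fixed matrix minus $\alpha_ts_tZ_t\Sigma^{1/2}$. So $C_t\exp(-\|Z_t\|_F^2/2)$ is a probability density in $M_t$, for a deterministic constant $C_t$. Define
$$\Pi(x,\mathbf O,\mathbf P)=\phi_\tau(x)\prod_{t=1}^TC_t\exp\big(-\|Z_t\|_F^2/2\big)\,|D(P_t)|.$$

By Lemma A.1, the restriction of $\Pi$ to $\mathbf P\in\mathcal P_0^T$ is the joint density of $x$, the $O_t$ and the $P_t=|M_t|$ in an actual run. Integrating in the order $t=T,\dots,1$, the same lemma gives
$$\int_{\mathbf P\in\mathcal P_1^T}\Pi\;d\mathbf P\,d\mathbf O\,dx=(n+1)^T.\tag{9}$$

*Step 2: a shift that fixes every $O_t$.* Let $u=\theta\tau\zeta$, where $\theta$ and $\zeta$ are as in Lemma A.2 and independent of the run. Then $\mathbb Eu=0$ and $\mathbb E\|u\|^2=n\tau^2/3$. Put
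$$x'=x+u,\qquad P_t'=P_t+H\big(-w_tO_t^\top u/\kappa\big).$$
By (5), $P_t'\in\mathcal P_1$. We claim that
$$\mathbb E\log\frac{\Pi(x,\mathbf O,\mathbf P)}{\Pi(x',\mathbf O,\mathbf P')}\le2T+2n.\tag{10}$$
We bound the contribution of each kind of factor in $\Pi$.

The prior $\phi_\tau$ contributes $\mathbb E\|u\|^2/(2\tau^2)=n/6$.

Next consider the Gaussian factors. By (5), the shift changes $M_t$ by $-w_tue^\top/\kappa+Q_t$, where $Q_te=0$ and $\|Q_t\|_F\le w_T\|u\|/\kappa$. It does not change $X_t$ or $B_t$. By Lemma A.4, it therefore changes $G_t$ by $-ue^\top/\kappa+\tilde Q_t$, where
$$\tilde Q_te=0,\qquad\|\tilde Q_t\|_F\le2\chi\|u\|/\kappa.$$
The two terms $ue^\top/\kappa$ cancel in (8). Since $\Sigma$ is the identity on $e^\perp$, the change in $Z_t$ is $-\tilde Q_t/s_t$. Given the run, this change is linear in $u$ and so has mean zero. By (7), the Gaussian factors contribute
$$\sum_t\frac{\mathbb E\|\tilde Q_t\|_F^2}{2s_t^2}\le\frac{2n}3\cdot\frac{\chi^2\tau^2}{\kappa^2}\sum_t\frac1{s_t^2}\le\frac n6.$$

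Finally consider the factors $|D|$. Given the run, $-O_t^\top\zeta$ is standard Gaussian, so Lemma A.2 applies with $\omega=w_t\tau/\kappa$. Given $x$ and the past, Lemma A.3 applies to $M_t$ with $s=\alpha_ts_t$. Using $w_t/\alpha_t\le\chi$ and (7), these factors contribute at most
$$\sum_t\Big(2+144\,n\log_2^2n\cdot\frac{\chi^2\tau^2}{\kappa^2s_t^2}\Big)\le2T+n.$$
This proves (10).

*Step 3: no density built from $\mathbf O$ concentrates at $x$.* Let $\psi(\cdot\mid\mathbf O)$ be a probability density on $\mathbb R^n$, to be chosen below, and define
$$R=\frac{\Pi(x',\mathbf O,\mathbf P')\,\psi(x\mid\mathbf O)}{\Pi(x,\mathbf O,\mathbf P)\,\phi_{|\theta|\tau}(u)}.$$
Given $\theta\neq0$, the denominator is the joint density of $(x,\mathbf O,\mathbf P,u)$. For fixed $(x,\mathbf O,u)$, the map $\mathbf P\mapsto\mathbf P'$ is a translation of $\mathcal P_0^T$ into $\mathcal P_1^T$. Therefore
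$$\mathbb E[R\mid\theta]\le\int_{\mathbf P'\in\mathcal P_1^T}\Pi(x+u,\mathbf O,\mathbf P')\,\psi(x\mid\mathbf O)\;du\,dx\,d\mathbf P'\,d\mathbf O=(n+1)^T.$$
For the equality, substitute $x'=x+u$ for $u$, integrate $\psi$ over $x$, and use (9).

Let $\ell=-\frac n2\log(2\pi\tau^2)$. Since $\mathbb E\log|\theta|=-1$, we have $\mathbb E\log\phi_{|\theta|\tau}(u)=\ell+n/2$. Jensen's inequality gives $\mathbb E\log R\le T\log(n+1)$. Combining this with (10),
$$\mathbb E\log\psi(x\mid\mathbf O)\le\ell+\frac{5n}2+T\big(2+\log(n+1)\big)\le\ell+\frac{9n}2.\tag{11}$$
The last step uses $T\le n/\log_2n$ and $2+\log(n+1)\le2\log_2n$ for $n\ge4$.

*Step 4: conclusion.* Let $r=\exp(-30)$, $c_0=r^2/2$ and $\hat x=\hat Xe$. Let $\mathcal A$ be the event $\mathcal E(\hat X)\le c_0\Delta$. Since $\mathcal E(\hat X)\ge\|\hat x-x\|^2/(2\kappa)$, on $\mathcal A$ we have $\|\hat x-x\|^2\le r^2\tau^2n$. Choose
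$$\psi(z\mid\mathbf O)=\tfrac12\phi_\tau(z)+\tfrac12\phi_{r\tau}(z-\hat x).$$
Keeping the second term on $\mathcal A$ and the first term elsewhere gives
$$\mathbb E\log\psi(x\mid\mathbf O)\ge\ell-\log2-n+30\,n\,\mathbb P(\mathcal A).$$
Comparison with (11) yields $\mathbb P(\mathcal A)\le1/5$.

By Markov's inequality, the vectors $x$ with $\mathbb P(\mathcal A\mid x)\ge1/2$ have prior mass at most $2/5$. Those with $\|x\|^2>2n\tau^2$ have prior mass at most $1/2$. Some $x$ lies in neither set. For this target, $\mathcal E(0)=\|x\|^2/(2\kappa)\le\Delta$ and $\mathbb P(\mathcal A\mid x)<1/2$. ∎

## B Proof of Theorem 4.5

We use the following inequality.

**Lemma B.1 (Araki and Yamagami, 1981).** For real matrices $U,V$ of the same size, $\big\||U|-|V|\big\|_F\le\sqrt2\,\|U-V\|_F$. If both are symmetric, the factor $\sqrt2$ can be replaced by $1$.

The next lemma describes one cycle in the presence of errors.

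**Lemma B.2.** Let Assumption 4.2 hold, and let $\eta_0,\dots,\eta_{K+1}$ be a cycle of height $\rho/\mu$. Let $P_0,\dots,P_{K+2}$ be positive semidefinite matrices with $\|P_0\|_F\le\rho$ and
$$\big\|P_{k+1}-|P_k-\eta_k\Sigma|\big\|_F\le\delta_k.$$
Then $\|P_{K+2}\|_F\le(1-2a)\rho+\sum_k\delta_k$.

*Proof.* By Lemma B.1, each map $P\mapsto|P-\eta_k\Sigma|$ is nonexpansive on symmetric matrices. It therefore suffices to treat the case $\delta_k=0$.

For $0\le k\le K$, put $V_k=\eta_k\Sigma-P_{k+1}$, so that $V_k\preceq\eta_k\Sigma$. Since $P_0\preceq\rho I\preceq\eta_0\Sigma$, we have $V_0=P_0$. Since $\eta_{K+1}=\eta_K$, we have $P_{K+2}=|V_K|$.

For $1\le k\le K$, the relation $\eta_{k-1}=2\eta_k$ gives $P_{k+1}=|\eta_k\Sigma-V_{k-1}|$. Hence
$$V_k=V_{k-1}-2W_k,\qquad W_k=(V_{k-1}-\eta_k\Sigma)_+.$$
Because $V_{k-1}\preceq2\eta_k\Sigma$ and $W_k\succeq0$,
$$\|W_k\|_F^2=\langle W_k,V_{k-1}-\eta_k\Sigma\rangle\le\eta_k\langle W_k,\Sigma\rangle.$$
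It follows that
$$\|V_{k-1}\|_F^2-\|V_k\|_F^2=4\eta_k\langle W_k,\Sigma\rangle\ge\|V_k-V_{k-1}\|_F^2.$$
Summing over $k$ and applying Cauchy–Schwarz,
$$K\big(\|P_0\|_F^2-\|V_K\|_F^2\big)\ge\|P_0-V_K\|_F^2=\|P_0\|_F^2+\|V_K\|_F^2-2\langle P_0,V_K\rangle.$$

By the choice of $K$,
$$\langle P_0,V_K\rangle\le\eta_K\langle P_0,\Sigma\rangle\le2^{-K}\kappa\sqrt n\,\rho^2\le\rho^2/2.$$
Thus $(K+1)\|V_K\|_F^2\le(K-1)\|P_0\|_F^2+\rho^2\le K\rho^2$. The claim follows from $\sqrt{K/(K+1)}\le1-2a$. ∎

**Proof of Theorem 4.5.** We work on the event that

- $\|\hat\Sigma_t-\Sigma\|_F\le\lambda\mu$ at every step $t\le T$, and
- $\|\nabla f(X_*,\xi_t)\Sigma^{-1/2}\|_F\le r_i/8$ at the first step $t$ of every stage $i$.

By Chebyshev's inequality, the first condition fails with probability at most $T\nu^2/(b\lambda^2)\le\delta/2$. Since $r_i^2\ge2\epsilon\,4^{S-i}$, the second fails in stage $i$ with probability at most $64\sigma_*^2/(b_tr_i^2)\le2^{i-S}\delta/4$. The event therefore has probability at least $1-\delta$.

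Let $\tilde M_t=M_t/\gamma$, so that $\tilde M_t=O_t|\tilde M_t|$. Set $\hat\Sigma_{T+1}=\Sigma$ and define
$$R_1=0,\qquad R_{t+1}=\tilde M_t-\eta_tO_t\hat\Sigma_{t+1}.$$
By (1) and (3), $\tilde M_t=(1-\gamma)R_t+\nabla f(X_t,\xi_t)$ at the first step of a stage, and $\tilde M_t=R_t$ at every other step. Since $O_t^\top O_t=I$,
$$|R_{t+1}|=\big|\,|\tilde M_t|-\eta_t\hat\Sigma_{t+1}\big|.\tag{12}$$

We prove by induction that at the first step $t$ of stage $i$,
$$\|(X_t-X_*)\Sigma^{1/2}\|_F\le r_i,\qquad\|R_t\|_F\le\sqrt\mu\,r_i/8.\tag{13}$$
We regard $t=T+1$ as the first step of stage $S+1$. The case $i=1$ holds by assumption.

Suppose (13) holds for some $i\le S$. Write $\tilde M_t=\nabla F(X_t)+E$, where
$$E=(1-\gamma)R_t+(X_t-X_*)(\hat\Sigma_t-\Sigma)+\nabla f(X_*,\xi_t).$$
Then $\|E\Sigma^{-1/2}\|_F\le(1/4+\lambda)r_i$, and so $\|\tilde M_t\|_F\le2\sqrt L\,r_i=\rho_i$.

Consider a cycle of height $\rho/\mu$ that starts with $\|\tilde M\|_F\le\rho$. By (12) and Lemma B.1, we may apply Lemma B.2 with $\delta_k=\eta_k\lambda\mu$. These errors sum to $2\lambda\rho\le a\rho$, so the cycle ends with $\|R\|_F\le(1-a)\rho$.

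Let $t'$ be the first step of stage $i+1$. After $J$ cycles,
$$\|R_{t'}\|_F\le(1-a)^J\rho_i\le\frac{\rho_i}{32\sqrt\kappa}=\frac{\sqrt\mu\,r_{i+1}}8.$$
This is the second half of (13). For the first half, telescoping gives
$$\nabla F(X_{t'})=R_{t'}-E+\sum_{s=t}^{t'-1}\eta_sO_s(\hat\Sigma_{s+1}-\Sigma).$$
The learning rates of the stage sum to at most $2\rho_i/(a\mu)$. The last term thus has Frobenius norm at most $2\lambda\rho_i/a=\sqrt\mu\,r_i/16$. Hence
$$\|(X_{t'}-X_*)\Sigma^{1/2}\|_F=\|\nabla F(X_{t'})\Sigma^{-1/2}\|_F\le\Big(\frac1{16}+\frac14+\lambda+\frac1{16}\Big)r_i\le r_{i+1}.$$

This completes the induction and gives $\mathcal E(X_{T+1})\le r_{S+1}^2/2=4^{-S}\Delta\le\epsilon$. The stated costs follow from $T=SJ(K+2)$ and $N\le Tb+S+256\sigma_*^2/(\delta\epsilon)$. ∎

## C Proofs of Corollary 4.6 and Proposition 4.7

**Proof of Corollary 4.6.** Put $\Delta=\epsilon/c_0$. Part (a) is Theorem 4.5 with $X_1=0$, $\nu=0$ and $\delta=1/2$.

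Suppose $N\le\Lambda\sigma_*^2/\epsilon$. Theorem 4.4 rules out success whenever $n\ge4$, $T\le n/\log_2n$ and
$$\chi^2n\log_2^2n\le\frac{c_0\kappa}{144\Lambda}.\tag{14}$$

For (b), take $n=\lfloor c_0\kappa/(144\Lambda\bar\chi^2\log_2^2\kappa)\rfloor$. If $n\ge4$, then (14) holds, so success requires $T>n/\log_2\kappa$.

For (c), take $n=\lfloor(c_0\kappa/(144\Lambda))^{1/3}\rfloor$. If $n\ge4$ and $T\le n/\log_2n$, then $\chi\le T$ gives $\chi^2n\log_2^2n\le n^3$. So (14) holds, and success again requires $T>n/\log_2\kappa$.

In either part, if the formula gives $n<4$, take $n=4$. The claim then follows from $T\ge1$ when $c_1$ is small enough. ∎

**Proof of Proposition 4.7.** Let $\rho=2\sqrt{2L\Delta}$, and let $J'$ be the least integer with $\rho':=(1-a)^{J'}\rho\le\sqrt{2\mu\epsilon}$. Then $\rho'\ge\sqrt{\mu\epsilon}$. Run $J'$ cycles, of heights $(1-a)^j\rho/\mu$ for $j=0,\dots,J'-1$, so that $T=J'(K+2)$.

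Let $z=a\rho'/(3(K+2))$ and use batches of size $1+\lceil TL\sigma_*^2/(\delta z^2)\rceil$. These choices give the stated $T$ and $N$. Write $\Xi_t=\nabla f(X_*,\xi_t)$ for $t\le T$, and set $\Xi_{T+1}=0$. By Chebyshev's inequality, with probability at least $1-\delta$ we have $\|\Xi_t\|_F\le z$ for all $t$.

Since $\nu=0$, the matrix being orthogonalized is $M_t=\nabla F(X_t)+\Xi_t$, and we define $M_{T+1}$ by the same formula. Thus $\|M_1\|_F\le\rho$ and
$$M_{t+1}=O_t\big(|M_t|-\eta_t\Sigma\big)+\Xi_{t+1}-\Xi_t.$$
By Lemma B.1, Lemma B.2 applies to the matrices $|M_t|$ with $\delta_k=3z$. The errors in one cycle sum to $a\rho'$, so each cycle multiplies the bound on $\|M_t\|_F$ by $1-a$. At the end, $\|\nabla F(X_{T+1})\|_F\le\rho'$, and therefore $\mathcal E(X_{T+1})\le\rho'^2/(2\mu)\le\epsilon$. ∎
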